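# One rule decides which conditional parities of many-valued variables can be combined

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity, equalised odds, sufficiency and conditional statistical parity are all *conditional parities*: each asks that some variables be independent of the group, given some others. We study which conditional parities can hold together for any number of labels, covariates, predictions and groups. A combination counts as possible if it can be met, with strictly positive probabilities, on a set of data distributions of positive measure. Suppose there are $G$ groups, each parity conditions on at most $c$ variables, and each variable that is conditioned on takes at least $cG$ values. We prove that a single rule then accounts for every impossibility. This gives a polynomial-time test for possibility and for implication between parities. We also treat one classifier of arbitrarily high accuracy, with any number of classes and with $k$ covariates that take at least $kG$ values each. It has exactly $2^{2^k}$ maximal combinations.

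## 1 Introduction

The two sides of the COMPAS dispute [1] looked at the same predictions and conditioned on different variables. One side compared the groups given the outcome, and the other compared them given the score. When base rates differ, an imperfect predictor cannot in general pass both comparisons [5, 15]. Defrance and De Bie [8] asked for the positive counterpart of this Impossibility Theorem. They found all maximal compatible sets among seven measures, for a binary label, a binary prediction and two groups.

An audit usually involves more than these two variables. It controls for covariates, and it may follow a score through several decisions. With $m$ variables there are $3^m-2^m$ ways to compare some variables given others. Checking their combinations one by one is out of reach. Nor is a general method guaranteed to exist, since implication between arbitrary conditional independence statements is undecidable [16, 17].

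**Contributions.** We state one rule, which contains the Impossibility Theorem as a special case, and prove that it is complete. Whatever the rule does not forbid can be achieved on an open set of data distributions, without satisfying any parity that the rule does not derive (Theorem 1). This holds for strictly positive distributions in which the conditioning variables take at least $cG$ values. For two groups and parities with one conditioning variable, binary variables suffice.

We then require near-perfect accuracy from one classifier, which may be binary. If the $k$ covariates take at least $kG$ values each, a maximal combination chooses equalised odds or sufficiently stated, sufficiency, separately for each set of covariates. Every such choice is possible (Theorem 2).

## 2 Related Work

### 2.1 Fairness definitions

Barocas, Hardt and Narayanan [2] organise group fairness around independence, separation and sufficiency. Separation is the equalised odds of Hardt, Price and Srebro [13]. Conditional statistical parity [7] brings in covariates, and Ritov, Sun and Zhao [20] propose conditional parity as a common framework. Dwork and Ilvento [9] study systems composed of several decisions.

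### 2.2 Earlier work on combining Fairness definitions

The pairwise conflicts between the three standard criteria are proved in [2] and revisited by Smola and Smola [21]. Grazioso et al. [12] treat several classes, where independence and separation can coexist. These compatibility results concern one label and one prediction.

Our definition of possibility is adapted from [8]. Their list includes measures, such as treatment equality, that are not conditional parities. Our results therefore do not contain their twelve maximal sets.

### 2.3 Earlier work on conditional independence

Complete inference rules are known for marginal independence [10] and for statements that involve all variables [11]. Studený [22] used cyclic implications to show that no finite set of rules suffices in general. Our rule combines his cyclic argument with the intersection property of positive distributions [19]. The new result is its completeness for statements of the form $A\perp S\mid T$ with $A$ fixed.

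The proof builds a distribution one marginal at a time, as Bergsma and Rudas [4] do. The difficulty is that one interaction can be constrained in several marginals, which Colombi and Forcina [6] study for log-linear models. We handle it with a Fourier argument modelled on the sum complexes of Linial, Meshulam and Rosenthal [18].

## 3 Maximal Combinations of Conditional Parities

Let $V$ be a set of $m$ variables. Variable $i$ takes values in a finite set $X_i$ with at least two elements, and $X_W=\prod_{i\in W}X_i$. The group attribute $A$ is not in $V$ and takes $G\ge2$ values.

A *table* on $W$ is a function $P:X_W\to\mathbb R^G$ whose coordinates $P^1,\dots,P^G$ are strictly positive probability distributions, one per group. For a label and a prediction, a table is the list of normalised confusion matrices. We write $P_T$ for the marginal on $T$.

A subset $D\subseteq V$ consists of the *data variables*, such as labels and covariates. The designer cannot choose their distribution. A table on $D$ is a *data table*, and it plays the role of the base rates.

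**Definition 3.1 (Possibility).** A combination of fairness measures is *possible* if the data tables that extend to a table on $V$ satisfying all the measures form a set of positive Lebesgue measure.

### 3.1 The Fairness measures considered

**Definition 3.2 (Conditional parity).** Let $S,T\subseteq V$ be disjoint, with $S\neq\emptyset$. A table satisfies the parity $(S\mid T)$ if $P^a(x_S\mid x_T)$ does not depend on $a$. We call $T$ the *conditioning set* and $U=S\cup T$ the *scope*.

*Table 1. Examples, for a label $Y$, a covariate $Z$ and predictions $R,R'$.*

| Name | Parity |
|---|---|
| Equal base rates | $(Y\mid\emptyset)$ |
| Demographic parity | $(R\mid\emptyset)$ |
| Equalised odds | $(R\mid Y)$ |
| Sufficiency | $(Y\mid R)$ |
| Conditional statistical parity | $(R\mid Z)$ |
| Equalised odds within strata | $(R\mid YZ)$ |
| Sufficiency within strata | $(Y\mid RZ)$ |
| Equal decisions at equal scores | $(R'\mid R)$ |

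Parities do not depend on group sizes, so we give the groups equal prior weight. The posterior of the group given $W$, and its second moment, are

$$\rho_W(x)=\frac{P_W(x_W)}{\sum_aP_W^a(x_W)},\qquad f(W)=\mathbb E\,\|\rho_W\|_2^2 .$$

For $T\subseteq U$ we have $\rho_T=\mathbb E[\rho_U\mid x_T]$, and hence

$$f(U)-f(T)=\mathbb E\,\|\rho_U-\rho_T\|_2^2\ge0. \tag{1}$$

The parity $(S\mid T)$ says that the vector $P_U(x_U)$ is always a scalar multiple of $P_T(x_T)$. Therefore

$$(S\mid T)\iff\rho_U=\rho_T\iff f(U)=f(T). \tag{2}$$

A parity $(S'\mid T')$ is a *weakening* of $(S\mid T)$ if $T\subseteq T'$ and $U'\subseteq U$. By (1) and (2), a parity implies its weakenings.

**Definition 3.3 (Size condition).** A combination meets the *size condition* if, for some integer $c\ge1$, every conditioning set has at most $c$ variables and each of these variables takes at least $cG$ values.

### 3.2 Combining Fairness measures that form a cycle

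Parities $(S_1\mid T_1),\dots,(S_\ell\mid T_\ell)$ form a *cycle* if $T_j\subseteq U_{j+1}$ for all $j$, with indices modulo $\ell$.

**Proposition 3.4 (Cycle rule).** *Given a cycle, put $T=T_1\cap\dots\cap T_\ell$. A table satisfies all parities of the cycle if and only if it satisfies $(U_j\setminus T\mid T)$ for all $j$.*

*Proof.* The "if" direction is weakening. Conversely, $f(T_j)\le f(U_{j+1})=f(T_{j+1})$ for all $j$, so equality holds throughout. By (1) and positivity, all $\rho_{T_j}$ and $\rho_{U_j}$ are the same function on the product set $X_V$. Every variable outside $T$ is missing from some $T_j$, so changing it does not change this function. The function thus depends only on $x_T$, and it equals its conditional expectation $\rho_T$. ∎

Equalised odds and sufficiency form a cycle of length two. The rule turns them into $(YR\mid\emptyset)$, which forces equal base rates. Demographic parity and sufficiency behave in the same way.

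A combination is *reduced* if the parities in each of its cycles have the same conditioning set. Given a combination $\Sigma$, repeatedly apply the rule to a cycle for which this fails. Each application lowers the total size of the conditioning sets. A suitable cycle can be found from the strongly connected components of the directed graph of inclusions $T_j\subseteq U_{j'}$.

In time polynomial in $m$ and $|\Sigma|$ we thus obtain a *reduced form* $\Sigma^*$. It is satisfied by the same tables as $\Sigma$, and it inherits the size condition.

We say that $(S\mid T)$ *constrains the data* if $T\subseteq D$ and $S\cap D\ne\emptyset$.

**Proposition 3.5.** *If a parity in $\Sigma^*$ constrains the data, then $\Sigma$ is not possible.*

*Proof.* The data table must satisfy the weakening $(S\cap D\mid T)$. This imposes a polynomial equation that does not hold for all data tables, so its solutions form a null set. ∎

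### 3.3 Combining Fairness measures in reduced form

We now prove the converse. Fix a reduced combination $\Sigma^*$. For each conditioning set $B$ that occurs in it, put

$$\mathcal C(B)=\{W:\ B\subseteq W\subseteq B\cup S\text{ for some }(S\mid B)\in\Sigma^*\}.$$

We call $\mathcal C(B)$ a *class* with *base* $B$. Every subset of $V$ that lies in no such class forms a class by itself and is its own base.

**Proposition 3.6.** *The classes partition the subsets of $V$. They can be numbered $\mathcal C_0,\dots,\mathcal C_N$ so that every subset of a member of $\mathcal C_j$ lies in $\mathcal C_0\cup\dots\cup\mathcal C_j$.*

*Proof.* For distinct conditioning sets, write $B\to B'$ if $B$ is contained in a member of $\mathcal C(B')$. Since $\Sigma^*$ is reduced, these arrows have no directed cycle. A common member of $\mathcal C(B)$ and $\mathcal C(B')$ would give $B\to B'\to B$. So the classes are disjoint.

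Suppose there were a cyclic sequence of at least two distinct classes, each with a member contained in a member of the next. There are three cases.

- If all the classes are singletons, we have a cycle of strict inclusions.
- If exactly one is of the form $\mathcal C(B)$, the member of each other class lies between two members of $\mathcal C(B)$. It then belongs to $\mathcal C(B)$.
- If at least two are of that form, skipping the singletons gives a directed cycle of arrows.

Each case is a contradiction. A topological ordering gives the numbering. ∎

Let $B_j$ be the base of $\mathcal C_j$, so that $B_0=\emptyset$. A parity is a weakening of a member of $\Sigma^*$ exactly when its conditioning set and its scope lie in one class. We will construct a table in which $\rho_W=\rho_{W'}$ exactly when $W$ and $W'$ lie in one class.

Put $n=cG$, and call a variable *large* if it takes at least $n$ values. For each large variable, fix a surjection $\kappa_i:X_i\to\mathbb Z_n$ and a positive distribution $\mu_i$ under which $\kappa_i$ is uniform. For the other variables, let $\mu_i$ be uniform. Let $\mu$ be the product of the $\mu_i$.

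Write $\mathcal F_W$ for the real functions of $x_W$, and $H_W$ for those that have $\mu_i$-mean zero in each variable $i\in W$. Thus $H_\emptyset$ consists of the constants. We use the standard orthogonal decomposition $\mathcal F_W=\bigoplus_{W'\subseteq W}H_{W'}$ in $L^2(\mu)$ [14].

The density $F=P/\mu$ of a table has components $\widehat F_W\in H_W^G$. Its marginal densities are

$$F_W=\sum_{W'\subseteq W}\widehat F_{W'} .$$

Let $\mathbf 1$ be the all-ones vector in $\mathbb R^G$, and let $\|\cdot\|$ be the maximum norm. Any components with $\widehat F_\emptyset=\mathbf 1$ and all other norms below $2^{-m}$ define a table.

Finally, let $\mathcal L_B=\bigoplus_{W\subsetneq B}H_W$. Its elements are the sums of functions of $x_B$ that each ignore at least one variable. Let $Q_B:\mathcal F_B\to\mathcal L_B$ be the orthogonal projection, applied coordinatewise to vector-valued functions.

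The next proposition is the key step. A single weight function, shared by all groups, can give each group separately prescribed marginals on all proper subsets of $B$.

**Proposition 3.7.** *Let $B$ be a nonempty set of at most $c$ large variables, and let $\eta>0$. There is a nonzero $h\in H_B^G$, with $\sum_ah^a=0$ and $\|h\|<\eta$, that has the following property. For all $\Phi\in\mathcal F_B^G$ near $\mathbf 1+h$, there is a linear map $J_\Phi:\mathcal L_B^G\to\mathcal F_B$, continuous in $\Phi$, such that*

$$Q_B\big((J_\Phi g)\,\Phi\big)=g\qquad\text{for all }g\in\mathcal L_B^G .$$

*Proof.* Divide $\mathbb Z_n$ into $G$ intervals $I_1,\dots,I_G$ of $c$ consecutive residues. Put $s(x)=\sum_{i\in B}\kappa_i(x_i)$ and

$$h^a(x)=t\,\big(G\cdot 1[s(x)\in I_a]-1\big),\qquad 0<t<\eta/G .$$

Averaging over any one variable makes $s$ uniform, so $h\in H_B^G$. The other conditions on $h$ are immediate.

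The map $L_\Phi w=Q_B(w\Phi)$ has adjoint $L_\Phi^*g=\sum_ag^a\Phi^a$. It suffices to show that this adjoint is injective at $\Phi=\mathbf 1+h$. It is then injective nearby, and we can take $J_\Phi=L_\Phi^*(L_\Phi L_\Phi^*)^{-1}$.

Suppose $L^*_{\mathbf 1+h}\,g=0$. Then, for each $b$, the function

$$u_b=(1-t)\sum_ag^a+tG\,g^b\in\mathcal L_B$$

vanishes wherever $s\in I_b$. We show that any $u\in\mathcal L_B$ with this property is zero. Summing the equations $u_b=0$ then gives $\sum_ag^a=0$, and hence $g=0$.

Every point of $X_B$ lies in a product of sets on which the $\kappa_i$ are bijections. Restricting $u$ to such a product, we may assume $X_B=\mathbb Z_n^r$, where $r=|B|\le c$. Let $\omega$ be a primitive $n$th root of unity, and write

$$u(x)=\sum_{\xi\in\mathbb Z_n^r}\alpha(\xi)\,\omega^{\xi\cdot x}.$$

Since $u$ is a sum of functions that each ignore a variable, $\alpha(\xi)=0$ unless some coordinate of $\xi$ is zero. Put $e=(1,\dots,1)$. For every $\xi$ and every $v\in I_b$,

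$$0=\sum_{x:\,s(x)=v}u(x)\,\omega^{-\xi\cdot x}=n^{r-1}\sum_{q\in\mathbb Z_n}\alpha(\xi+qe)\,\omega^{qv}.$$

At most $r$ values of $q$ give $\xi+qe$ a zero coordinate. The last sum therefore has at most $r$ nonzero coefficients, and it vanishes at $c\ge r$ consecutive values of $v$. This is a Vandermonde system with distinct nodes $\omega^q$, so all its coefficients are zero. Hence $u=0$. ∎

**Proposition 3.8.** *Suppose that $\Sigma^*$ meets the size condition and that none of its parities constrains the data. Then every data table in some nonempty open set has an extension in which $\rho_W=\rho_{W'}$ exactly when $W$ and $W'$ lie in one class.*

*Proof.* We prove the following claim by induction on $j$.

*Claim.* For every $\eta\in(0,2^{-m})$ there are nonempty open sets $O_l\subseteq H_{B_l}^G$, for $1\le l\le j$, with this property. Any choice of $\widehat F_{B_l}\in O_l$ can be completed to components $\widehat F_W$, for $W\in\mathcal C_0\cup\dots\cup\mathcal C_j$, such that:

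1. $\widehat F_\emptyset=\mathbf 1$, and all other components have norm below $\eta$;
2. among these sets, $\rho_W=\rho_{W'}$ exactly when $W$ and $W'$ lie in one class.

These posteriors are well defined. By Proposition 3.6 the chosen components determine each $F_W$, and by (1) of the claim it is positive.

For $j=0$, set $\widehat F_W=0$ for every nonempty $W\in\mathcal C_0$.

Now let $j\ge1$ and $B=B_j$. If $\mathcal C_j$ is not a singleton, then $B$ is a nonempty conditioning set, and we take $h$ from Proposition 3.7. Otherwise take any nonzero $h\in H_B^G$ with $\sum_ah^a=0$ and $\|h\|<\eta$.

Apply the claim for $j-1$ with a small $\delta<\eta$ in place of $\eta$. Let $O_j$ be the open ball of radius $\delta$ about $h$. All limits below are for $\delta\to0$ with $h$ fixed, and they are uniform over the permitted choices. In particular, $F_B\to\mathbf 1+h$.

Every other member of $\mathcal C_j$ has the form $B\cup E$, with $E$ nonempty and disjoint from $B$. For $B'\subsetneq B$, the set $B'\cup E$ is contained in $B\cup E$ but does not contain $B$. It therefore lies in an earlier class, so

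$$g_E=\sum_{B'\subsetneq B}\widehat F_{B'\cup E}$$

is already defined. For fixed $x_E$ it belongs to $\mathcal L_B^G$. Set

$$w_E(\cdot,x_E)=J_{F_B}\,g_E(\cdot,x_E),\qquad \widehat F_{B\cup E}=w_EF_B-g_E .$$

For fixed $x_E$, the function $\widehat F_{B\cup E}$ is annihilated by $Q_B$, so it has mean zero in each variable of $B$. It is obtained from $g_E(\cdot,x_E)$ by a linear map that does not depend on $x_E$. So, like $g_E$, it has mean zero in each variable of $E$. Thus $\widehat F_{B\cup E}\in H_{B\cup E}^G$, as required.

Since $g_E\to0$ and $J_{F_B}$ stays bounded, the first condition of the claim holds for small $\delta$.

If $W\in\mathcal C_j$, then all sets between $B$ and $W$ lie in $\mathcal C_j$. Consequently

$$F_W=F_B+\sum_{\emptyset\ne E\subseteq W\setminus B}\big(g_E+\widehat F_{B\cup E}\big)=\Big(1+\sum_{\emptyset\ne E\subseteq W\setminus B}w_E\Big)F_B ,$$

so $\rho_W=\rho_B$. Moreover $\rho_B\to(\mathbf 1+h)/G$, while the posteriors of all earlier classes tend to $\mathbf 1/G$. As $h\ne0$, the second condition also holds for small $\delta$. This proves the claim.

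Take $j=N$. Every $W\subseteq D$ is the base of its class. Otherwise $B\subsetneq W\subseteq B\cup S$ for some $(S\mid B)\in\Sigma^*$, and this parity would constrain the data.

The components $\widehat F_W$ with $\emptyset\ne W\subseteq D$ are therefore among those chosen freely from open sets. They are affine coordinates for the data table, which completes the proof. ∎

The groups differ only slightly in these tables. If the variables may take more values, the differences can be made as large as one likes. The construction uses additive secret sharing, as in [3].

**Proposition 3.9.** *For every reduced combination and every $\varepsilon\in(0,1)$, there are finite value sets and a table satisfying the combination in which every $W\notin\mathcal C_0$ reveals the group with error probability at most $\varepsilon$.*

*Proof.* Identify the groups with $\mathbb Z_G$ and put $s_{N+1}=A$. For $j=N,\dots,1$, let $s_j$ copy $s_{j+1}$ with probability $1-\varepsilon/N$ and be uniform otherwise.

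Independently for each $j\ge1$, give the variables of $B_j$ shares in $\mathbb Z_G$ that are uniform subject to having sum $s_j$. Each variable consists of its shares and an independent fair bit. Every configuration has positive probability in every group.

A set $W\in\mathcal C_j$ determines those $s_l$ with $B_l\subseteq W$, and its other shares are independent noise. For $j=0$ it thus carries no information about $A$. For $j\ge1$ the largest such index is $j$, so the Markov property makes $\rho_W$ the posterior given $s_j$. Hence $\rho_W$ depends only on the class of $W$. Finally, $s_j=A$ with probability at least $1-\varepsilon$. ∎

### 3.4 Combining Fairness measures for an accurate classifier

Definition 3.1 does not ask for a useful prediction. We now add that requirement. Let $D$ consist of a label $Y$ and a set $\mathcal Z$ of $k$ covariates. Let $V=D\cup\{R\}$, where $R$ and $Y$ take the same $K\ge2$ values.

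**Definition 3.10 (Accurate possibility).** A combination is *accurately possible* if every data table in some set of positive measure has extensions that satisfy it and make $\max_aP^a(R\ne Y)$ arbitrarily small.

For $T\subseteq\mathcal Z$, write $\mathrm{Sep}_T=(R\mid\{Y\}\cup T)$ and $\mathrm{Suf}_T=(Y\mid\{R\}\cup T)$.

**Proposition 3.11.** *An accurately possible combination contains only parities of the form $\mathrm{Sep}_T$ or $\mathrm{Suf}_T$, and never both for the same $T$.*

*Proof.* Fix a data table and let the error tend to zero. The extensions converge to the distribution with $R=Y$. The expression

$$f(W)=\frac1G\sum_{x_W}\frac{\|P_W(x_W)\|_2^2}{\|P_W(x_W)\|_1}$$

is continuous at this limit if zero vectors contribute zero. In the limit $f(W)=f(\overline W)$, where $\overline W\subseteq D$ is obtained from $W$ by replacing $R$ with $Y$.

A parity with conditioning set $T$ and scope $U$ thus forces $f(\overline T)=f(\overline U)$ on the data. By (2) this holds only on a null set, unless $\overline T=\overline U$. That equality means that $S$ is one of $Y,R$ and that $T$ contains the other.

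Finally, the cycle rule turns $\mathrm{Sep}_T$ and $\mathrm{Suf}_T$ into $(YR\mid T)$, which constrains the data. ∎

**Proposition 3.12.** *Suppose that every covariate takes at least $kG$ values. Choose one of $\mathrm{Sep}_T$ and $\mathrm{Suf}_T$ for each $T\subseteq\mathcal Z$. The resulting combination is accurately possible.*

*Proof.* We use the notation of Sec. 3.3 on the covariates alone, with $c=\max(k,1)$.

*Step 1: interpolating between two functions.* We construct an open set $O$ of positive functions $X_{\mathcal Z}\to\mathbb R^G$ that contains a function of mean $\mathbf 1$. We also construct a continuous map that assigns to $\Phi,\Phi'\in O$ a positive function $\Psi=\Psi(\Phi,\Phi')$ such that

$$\Psi_T\text{ is pointwise a scalar multiple of }\begin{cases}\Phi_T&\text{if }\mathrm{Sep}_T\text{ was chosen},\\ \Phi'_T&\text{if }\mathrm{Suf}_T\text{ was chosen}.\end{cases}\tag{3}$$

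The set $O$ will be a product of open balls, one for each component. Treat the sets $T$ in order of increasing size. The induction claim is that, for every small $\eta>0$, the balls and the components of $\Psi$ treated so far can be chosen with two properties. First, (3) holds for these sets. Second, the corresponding components of $\Phi-\mathbf 1$, $\Phi'-\mathbf 1$ and $\Psi-\mathbf 1$ have norm below $\eta$.

For $T=\emptyset$, take the ball of radius $\eta$ about $\mathbf 1$. Set $\widehat\Psi_\emptyset$ equal to $\widehat\Phi_\emptyset$ or $\widehat\Phi'_\emptyset$, as (3) requires.

For $T\ne\emptyset$, take $h$ from Proposition 3.7. Apply the claim to the earlier sets with a small $\delta$, and use the ball of radius $\delta$ about $h$ for the component $T$. Let $\Theta$ be whichever of $\Phi_T,\Phi'_T$ appears in (3). Put

$$g=\sum_{W\subsetneq T}\widehat\Psi_W,\qquad w=1+J_\Theta(g-Q_T\Theta),\qquad\widehat\Psi_T=w\Theta-g .$$

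These depend continuously on $\Phi$ and $\Phi'$. We have $Q_T(w\Theta)=g$, so $\widehat\Psi_T\in H_T^G$ and $\Psi_T=w\Theta$.

As $\delta\to0$, we have uniformly $\Theta\to\mathbf 1+h$, $g\to\mathbf 1$, $w\to1$ and $\widehat\Psi_T\to h$. The claim follows for small $\delta$. Taking $\eta<2^{-k}$ at the last set makes all the functions positive.

*Step 2: the classifier.* Consider the data tables for which $F^y(z)=K\,P(y,z)/\mu(z)$ lies in $O$ for every label $y$. They form an open set. It is nonempty, since all $F^y$ can be the same function of mean $\mathbf 1$.

Fix such a data table, and a closed ball about $(F^y)_y$ inside $O^K$. For all small $\varepsilon>0$, the continuous map

$$(\Phi^y)_y\longmapsto\Big(F^y-\varepsilon\sum_{r\ne y}\Psi(\Phi^y,\Phi^r)\Big)_y$$

sends this ball into itself. By Brouwer's theorem it has a fixed point $(\Phi^y)_y$. Define

$$P(y,r,z)=\frac{\mu(z)}{K}\cdot\begin{cases}\Phi^y(z)&\text{if }r=y,\\ \varepsilon\,\Psi(\Phi^y,\Phi^r)(z)&\text{if }r\ne y.\end{cases}$$

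This table is positive and has error $O(\varepsilon)$. The fixed-point equation says that it extends the data table.

If $\mathrm{Sep}_T$ was chosen, then by (3) the vectors $P(y,r,z_T)$ are multiples of $\Phi^y_T(z_T)$ for all $r$, which gives $\mathrm{Sep}_T$. If $\mathrm{Suf}_T$ was chosen, they are multiples of $\Phi^r_T(z_T)$ for all $y$, which gives $\mathrm{Suf}_T$. ∎

### 3.5 Integration of the results

**Theorem 1.** *Let $\Sigma$ be a combination of conditional parities that meets the size condition, and let $\Sigma^*$ be a reduced form.*

1. *$\Sigma$ is possible if and only if no parity in $\Sigma^*$ constrains the data. In that case, all data tables in a nonempty open set have extensions that satisfy the weakenings of members of $\Sigma^*$ and no other parity.*
2. *A parity holds in every strictly positive table satisfying $\Sigma$ if and only if it is a weakening of a member of $\Sigma^*$.*

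*Both questions can be decided in time polynomial in $m$ and $|\Sigma|$.*

*Proof.* Part 1 follows from Propositions 3.5 and 3.8, together with (2). In part 2, the "if" direction follows from Proposition 3.4. The "only if" direction is Proposition 3.8 with $D=\emptyset$. The running time was established in Sec. 3.2. ∎

**Theorem 2.** *Consider one label and one prediction with $K\ge2$ classes, $G\ge2$ groups, and $k$ covariates that take at least $kG$ values each. There are exactly $2^{2^k}$ maximal accurately possible combinations of conditional parities. Each consists of one of $\mathrm{Sep}_T$ and $\mathrm{Suf}_T$ for every set $T$ of covariates.*

*Proof.* Combine Propositions 3.11 and 3.12. ∎

For $k=0$, the two combinations are the two sides of the COMPAS dispute. With covariates, the choice at one level of stratification does not rule out either choice at another. For example, on an open set of data, a nearly perfect binary classifier can satisfy sufficiency overall and equalised odds within every stratum.

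The size condition in Theorem 1 cannot be dropped, and for $c=1$ it cannot be lowered. Take $D=\{Y\}$ and the single parity $(Y\mid R)$, with $|X_R|<G\le|X_Y|$. This parity does not constrain the data in our sense. Yet it places the $G$ base-rate vectors in the span of fewer than $G$ vectors, which happens only on a null set.

Cycles of every length are also needed.

**Proposition 3.13.** *For two groups, binary variables and $D=\{Y\}$, and for every $\ell\ge1$, the combination*

$$(R_1\mid Y),\ (R_2\mid R_1),\ \dots,\ (R_\ell\mid R_{\ell-1}),\ (Y\mid R_\ell)$$

*is not possible, while each of its proper subsets is possible.*

*Proof.* Apart from loops, the graph of inclusions is one directed cycle through all the parities. The cycle rule empties every conditioning set and yields $(YR_1\mid\emptyset)$, which constrains the data. A proper subset is already reduced, and none of its members constrains the data. Theorem 1 applies with $c=1$. ∎

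Finally, we list the maximal combinations for one covariate. This brings in conditional statistical parity, which was set aside in [8].

**Proposition 3.14.** *Let $D=\{Y,Z\}$ and $V=\{Y,Z,R\}$, with at least $2G$ values per variable. There are exactly seven maximal possible combinations. Each consists of the weakenings of one row of Table 2.*

*Table 2. The maximal combinations for one covariate.*

| | Parities |
|---|---|
| 1 | $(R\mid\emptyset),\ (R\mid Y),\ (R\mid Z),\ (R\mid YZ)$ |
| 2 | $(YZ\mid R)$ |
| 3 | $(Y\mid R),\ (Z\mid R),\ (R\mid YZ)$ |
| 4 | $(Y\mid R),\ (R\mid Z),\ (R\mid YZ)$ |
| 5 | $(Z\mid R),\ (R\mid Y),\ (R\mid YZ)$ |
| 6 | $(Y\mid ZR),\ (R\mid\emptyset),\ (R\mid Y)$ |
| 7 | $(Z\mid YR),\ (R\mid\emptyset),\ (R\mid Z)$ |

*Proof.* Consider the classes of a reduced possible combination. A class with base $W\subseteq D$ is either $\{W\}$ or $\{W,W\cup\{R\}\}$. Any other class with several members is one of

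$$\{R,YR,ZR,YZR\},\quad\{R,YR,ZR\},\quad\{R,YR\},\quad\{R,ZR\},\quad\{ZR,YZR\},\quad\{YR,YZR\}.$$

If two of these six occur, they cover all sets containing $R$, and the combination follows from row 2. If at most one occurs, pair each remaining set $W\cup\{R\}$ with $W$. This gives a row of the table that implies the combination.

Each row is reduced and has no parity that constrains the data, so it is possible. By Theorem 1(2), no row implies another. ∎

## 4 Conclusion

For strictly positive distributions that meet the size condition, the cycle rule explains every conflict between conditional parities. A list of such requirements can therefore be tested in polynomial time, however many covariates and predictions it mentions. For one near-perfect classifier with sufficiently many-valued covariates, the requirements that remain are equalised odds and sufficiency within strata. They conflict only when imposed on the same stratification.

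Possibility concerns a set of data distributions of positive measure, and the open sets constructed here lie near distributions in which the groups agree. Some restriction on the data is unavoidable: sufficiency together with conditional statistical parity forces $f(Y)\le f(R)\le f(Z)$. Describing all data distributions that admit a given combination remains open. So does the general case of variables with fewer than $cG$ values, and the inclusion of measures that single out one class.
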